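# Competitive exclusion in the saturated pairwise interaction Gibbs point process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one species can be driven out by the others in the saturated pairwise interaction Gibbs point process of Flint et al. (2022). We consider the unmarked model without covariates on a growing periodic window, with any number of resident species and interaction coefficients of any sign and size. The answer depends on an index $\kappa$ of Lotka–Volterra form, to which only 'square bump' interactions between the additional species and the residents contribute. If $\kappa<1$, the additional species keeps a positive intensity at every activity $z$, and this intensity is $z^{1/(1-\kappa)+o(1)}$ as $z\to0$. If $\kappa>1$ and $z$ is small, then with probability tending to one the entire window contains no individual of that species. We go further when the residents do not interact among themselves. For $\kappa>1$, complete absence then holds at every activity below the critical one. At $\kappa=1$, the intensity is always positive if the saturation parameter is one, and vanishes at small activities if it is larger.

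## 1. Introduction

Multi-type Gibbs point processes are used to infer competition and facilitation from maps of individual plants (Rajala et al., 2018). In the saturated pairwise interaction Gibbs point process of Flint et al. (2022), each individual feels only its $N$ strongest interactions with each species. Negative coefficients between species are read as competition. The classical consequence of competition is exclusion, and so it is natural to ask whether this model can produce it.

At first sight it cannot. There is no hard core, every species has a positive activity, and each individual contributes a bounded amount to the log-density. However, saturation limits the number of neighbours that an individual feels, and not the number of individuals that feel it. A lone member of a species is felt by every member of the other species. Moreover, the square bump potential, which Flint et al. (2022) use for the Barro Colorado Island forest, decays like $r^{-2}$. Heuristically, a lone newcomer in a window of side $L$ therefore pays a factor $L^{-2\kappa}$ for some $\kappa$, against an available area $L^2$. This resembles the balance between energy and entropy of Kosterlitz and Thouless (1973), and suggests a threshold at $\kappa=1$.

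Two bodies of work are closest to this question. First, one species can dominate the others in Widom–Rowlinson models (Ruelle, 1971; Mazel et al., 2014), although the losing species remain at a positive density. Dereudre and Renaud-Chan (2026) obtain first-order transitions for saturated interactions of finite range, under a Peierls condition.

Second, a density can vanish exactly in one-dimensional models which give each gap a power-law weight (Poland and Scheraga, 1966; Fisher and Felderhof, 1970; Hofbauer, 1977; Bar and Mukamel, 2014). These models are solved through their renewal structure, and our threshold and exponent have counterparts there. In higher dimensions, Chazottes et al. (2025) construct lattice potentials that freeze on a prescribed subshift, and show that absolute summability rules out freezing. In our setting there is no renewal structure, the potential is given, and the exclusion is exerted by a fluctuating community with its own interactions.

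Our aim in this manuscript is to prove that $\kappa=1$ is the threshold, for the unmarked model without covariates. We compute $\kappa$ and find that $\kappa<1$ has the form of the Lotka–Volterra invasion criterion (MacArthur and Levins, 1967). No weak coupling, mixing or uniqueness assumption is placed on the residents. When they are independent Poisson point processes, we also describe the whole subcritical range of activities and the behaviour at $\kappa=1$. The latter depends on whether $N=1$ or $N\ge2$.

Section 2 recalls the model and defines $\kappa$. We prove the invasion criterion in Section 3, and the finer results for Poisson residents in Section 4. Section 5 gives some examples. The lemmas are stated and proved in the supplementary material, after the references.

## 2. Mathematical specification of the model

### 2.1. Notation

The window is the torus $W_L:=\mathbb R^2/L\mathbb Z^2$, $L\ge4$, with distance $\|x-y\|$. We call species $1,\dots,p$ the *residents* and species $0$ the *invader*. A configuration $\omega=(\omega_0,\dots,\omega_p)$ consists of one finite set of locations per species. We often write $\eta$ for $\omega_0$ and $\xi$ for $(\omega_1,\dots,\omega_p)$.

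The reference measure $\lambda$ is the law of independent unit rate Poisson point processes, rescaled to give mass one to the empty configuration. It factorises over species and over disjoint regions. For a vector of functions $f=(f_j)$ we set $\xi(f):=\sum_j\sum_{x\in\xi_j}f_j(x)$, and similarly for $\omega(f)$. A scalar function is applied to every species. Lastly, $d_k(x,\eta)$ is the $k$-th smallest distance from $x$ to the points of $\eta$, and is infinite if $|\eta|<k$.

### 2.2. Potential functions

We allow all the potentials in Table 1 of Flint et al. (2022). Thus each short-range potential $\varphi_{i,j}=\varphi_{j,i}$, with radius $R=R^{\mathrm S}_{i,j}$, is one of

$$2^{-r/R}\ \ \text{(exponential)},\qquad 1-2^{-R^2/r^2}\ \ \text{(square bump)},\qquad \mathbf 1_{[0,R]}(r)\ \ \text{(step)}.$$

Each medium-range potential $\psi_{i,j}=\psi_{j,i}$ is a Gaussian function of $r$ or the indicator of a bounded interval. The square bump equals $R^2\log(2)(1+r)^{-2}+O((1+r)^{-3})$, and all the other potentials are $O((1+r)^{-3})$.

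### 2.3. Model

Fix a finite saturation parameter $N\ge1$ and real symmetric matrices $\alpha$ and $\gamma$. Let $u_f(x,\zeta)$ be the sum of the $N$ largest values of $f(\|x-y\|)$ over $y\in\zeta$, or of all of them if $|\zeta|<N$. For $x\in\omega_i$, set

$$e(x,\omega):=\sum_{j=0}^p\Big[\alpha_{i,j}u_{\varphi_{i,j}}(x,\omega_j\setminus\{x\})+\gamma_{i,j}u_{\psi_{i,j}}(x,\omega_j\setminus\{x\})\Big],$$

and let $U(\omega):=\sum_{x\in\omega}e(x,\omega)$. The model is

$$\mathbb P_L(\mathrm d\omega):=\frac1{Z_L}\exp\Big[\sum_{i=0}^p\beta_i|\omega_i|+U(\omega)\Big]\lambda(\mathrm d\omega).$$

We write $z:=e^{\beta_0}$ for the activity of the invader, and $\beta:=(\beta_1,\dots,\beta_p)$. A star, as in $Z_L^*$ or $\mathbb E_L^*$, refers to the model made of the residents alone. In particular, $\mathbb P_L(\omega_0=\emptyset)=Z_L^*/Z_L$.

The positive constants $c$ and $C$ may change from line to line. They depend only on $p$, $N$, the potentials, a bound on $(\alpha,\gamma,\beta)$ and any parameter shown as a subscript. They do not depend on $L$ or on the configuration, nor on $z$ unless we say so.

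Choose $b\ge1$ such that, for all $i$ and all $r\ge0$,

$$N\sum_j\Big[|\alpha_{i,j}|\sup_{t\ge r}\varphi_{i,j}(t)+|\gamma_{i,j}|\sup_{t\ge r}\psi_{i,j}(t)\Big]\le g(r):=\frac b{(1+r)^2}.$$

Points at distance at least $r$ increase $u_f$ by an amount between $0$ and $N\sup_{t\ge r}f(t)$. Hence

$$|e(x,\omega)|\le b,\qquad |e(x,\omega)-e(x,\omega')|\le g(r),\tag{1}$$

whenever $\omega$ and $\omega'$ agree at distances less than $r$ from $x$. The two configurations may lie in different windows.

We shall not use local stability. Lemma 1 of Flint et al. (2022) controls the effect of an individual on its own species, but its effect on another species is unbounded. For this reason the bound in their Proposition 1 can fail when $\alpha_{i,j}>0$ for some $i\ne j$.

### 2.4. Critical activity and invasion index

By Lemma 1 in the supplementary material, the pressures

$$P:=\lim_{L\to\infty}L^{-2}\log Z_L,\qquad P^*:=\lim_{L\to\infty}L^{-2}\log Z_L^*$$

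exist. They are finite and convex in the intercepts, and thus continuous. The function $\Delta(z):=P-P^*$ is non-negative and non-decreasing. We define the *critical activity* by $z_c:=\inf\{z>0:\Delta(z)>0\}$. Since $P\ge ze^{-b}$ and $P^*\le C$, we have $z_c\le C$.

Let $\underline\rho_0$ and $\overline\rho_0$ be the lower and upper limits of the invader's intensity $L^{-2}\mathbb E_L|\omega_0|$. This intensity is the derivative in $\beta_0$ of the convex function $L^{-2}\log Z_L$, so that for every $t>0$,

$$\frac{\Delta(z)-\Delta(ze^{-t})}t\le\underline\rho_0\le\overline\rho_0\le\frac{\Delta(ze^t)-\Delta(z)}t.\tag{2}$$

Define the competition coefficients $a=(a_1,\dots,a_p)$ by

$$a_j:=\begin{cases}-\pi\log(2)\,\alpha_{0,j}\,(R^{\mathrm S}_{0,j})^2&\text{if }\varphi_{0,j}\text{ is a square bump},\\0&\text{otherwise},\end{cases}$$

and the *invasion index* by

$$\kappa:=\lim_{t\downarrow0}\frac{P^*(\beta)-P^*(\beta-ta)}t.$$

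We also set $\rho_{j,L}:=L^{-2}\mathbb E_L^*|\xi_j|$ and $\kappa_L:=\sum_ja_j\rho_{j,L}$. These quantities are bounded by (S1) below, and hence so is $\kappa$. If $P^*$ is differentiable at $\beta$, which is the case for almost every $\beta$, then $\rho_{j,L}$ converges to a limit $\rho_j$ and

$$\kappa=\sum_{j=1}^pa_j\rho_j.\tag{3}$$

Note that $\kappa$ does not involve $z$, or the interactions of the invader with itself.

Some of our results need the additional assumption

$$\textbf{(P)}\qquad\alpha_{i,j}=\gamma_{i,j}=0,\qquad1\le i,j\le p.$$

Under **(P)**, the residents alone are independent Poisson point processes, and $\kappa_L=\kappa=\sum_ja_je^{\beta_j}$. All the coefficients involving the invader remain arbitrary.

## 3. Invasion of a general community

### 3.1. Marginal distribution of the invader

The marginal density of $\omega_0$ is proportional to $z^{|\eta|}J_L(\eta)$, where

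$$J_L(\eta):=\mathbb E_L^*\exp\big[U(\eta,\xi)-U(\xi)\big],\qquad\frac{Z_L}{Z_L^*}=\int z^{|\eta|}J_L(\eta)\,\lambda(\mathrm d\eta).\tag{4}$$

For $\eta=\{y_1,\dots,y_n\}$, listed in any order, define

$$D:=\prod_{i=1}^n\Big(1+d_N\big(y_i,\{y_1,\dots,y_{i-1}\}\big)\wedge L\Big).$$

The following proposition summarises the effect of the whole community by a power of $D$. When $\kappa>0$, an invader is penalised for being far from its $N$-th nearest conspecific.

**Proposition 1.** *For every $L$ and every $\eta$ with $n\ge1$ points:*

*(i) $J_L(\eta)\ge C^{-n}D^{-2\kappa_L}$;*

*(ii) $J_L(\eta)\le C_q^{\,n}D^{-2q}$ for every $q<\kappa$;*

*(iii) under **(P)**, $J_L(\eta)\le C^nD^{-2\kappa}$.*

*Proof.* Write $d_k=d_k(\cdot,\eta)$, and set

$$h:=\frac1\pi\sum_{k=1}^N(1+d_k)^{-2},\qquad H:=\int_{W_L}h,\qquad\Lambda(f):=\log\mathbb E_L^*e^{\xi(f)}.$$

By Lemma 2, $|H-2\log D|\le Cn$. Adding $\eta$ changes the contribution of a resident of species $j$ at $x$ by

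$$F_j(x):=\alpha_{0,j}u_{\varphi_{0,j}}(x,\eta)+\gamma_{0,j}u_{\psi_{0,j}}(x,\eta).$$

The invaders' own contributions are bounded by (1), so $|\log J_L(\eta)-\Lambda(F)|\le bn$. The expansions of Section 2.2 give

$$|F_j+a_jh|\le C(1+d_1)^{-3},\qquad\int_{W_L}(1+d_1)^{-3}\le Cn.\tag{5}$$

Jensen's inequality and translation invariance yield $\Lambda(F)\ge\sum_j\rho_{j,L}\int F_j\ge-\kappa_LH-Cn$, which proves (i). Lemma 4 states that $\Lambda(F)\le-qH+C_qn$, which proves (ii). Under **(P)**, we have $\Lambda(F)=\sum_je^{\beta_j}\int(e^{F_j}-1)$. Since $e^{F_j}-1\le F_j+C(1+d_1)^{-4}$, statement (iii) follows from (5). ∎

### 3.2. The invasion criterion

**Proposition 2.** *For any $N$, $\alpha$, $\gamma$ and $\beta$, we have $\overline\rho_0=0$ when $z<z_c$ and $\underline\rho_0>0$ when $z>z_c$. In addition:*

*(i) If $\kappa<1$, then $z_c=0$, and both $\underline\rho_0$ and $\overline\rho_0$ are of the form $z^{1/(1-\kappa)+o(1)}$ as $z\to0$.*

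*(ii) If $\kappa>1$, then $z_c>0$. For every $q\in(1,\kappa)$ there is $z_q>0$ such that, for all $z\le z_q$ and all $L$,*

$$\mathbb P_L(\omega_0\ne\emptyset)\le C_q\,z\,L^{2-2q}.$$

*Proof.* Define

$$\Xi_L(q,z):=1+\sum_{n\ge1}\frac{z^n}{n!}\int_{W_L^n}D^{-2q}\,\mathrm dy_1\cdots\mathrm dy_n.$$

By (4) and Proposition 1(ii), $Z_L/Z_L^*\le\Xi_L(q,C_qz)$ for every $q<\kappa$.

Take $q<\min(\kappa,1)$, and apply Lemma 5(a) or (b) with $(1+s)^{2-2q}=c_q/z$ for a small enough $c_q$. We obtain, for small $z$,

$$\Delta(z)\le C_qz^{1/(1-q)}.\tag{6}$$

In particular $\Delta(0+)=0$, and the first assertion follows from (2).

(i) Fix $q\in(\kappa,1)$ and $t\in(0,1)$. By convexity, the value of $\kappa_L$ at the intercepts $\beta-ta$ satisfies

$$\limsup_{L\to\infty}\kappa_L(\beta-ta)\le\frac{P^*(\beta)-P^*(\beta-ta)}t\le\kappa<q.$$

As $D\ge1$, Proposition 1(i) gives $J_L\ge C^{-n}D^{-2q}$ at these intercepts for all large $L$. We apply Lemma 6(a), whose constant is independent of $t$ and $q$, and let $t\downarrow0$ and $q\downarrow\kappa$. This gives

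$$\Delta(z)\ge(cz)^{1/(1-\kappa)},\qquad z\le1.\tag{7}$$

By (6) and (7), $\Delta(z)=z^{1/(1-\kappa)+o(1)}$. It remains to use (2), with $t=\log(1/z)$ on the left and $t=1$ on the right.

(ii) For $q>1$, the integral $I$ in Lemma 5 is at most $\pi/(q-1)$. Part (a) of that lemma with $s=L$ gives $\log(Z_L/Z_L^*)\le C_qzL^{2-2q}$ for small $z$. Hence $\Delta(z)=0$, and

$$\mathbb P_L(\omega_0\ne\emptyset)=1-Z_L^*/Z_L\le\log(Z_L/Z_L^*)\le C_qzL^{2-2q}.\qquad∎$$

In the competitive Lotka–Volterra equations, a rare species grows at a rate proportional to $1-\sum_ja_j\rho_j$. By (3), the sign of the same expression decides here whether a species of low activity persists, although the model contains no dynamics.

## 4. Invasion of a Poisson community

### 4.1. Sharpness of the transition

A vanishing intensity still leaves room for a population that grows with the window, for example like $L$. Under **(P)**, this does not happen at any subcritical activity.

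**Proposition 3.** *Assume **(P)**, and let $0<z<z_c$. Then $|\omega_0|$ has an exponential tail, uniformly in $L$. In addition:*

*(i) if $\kappa>1$, then $\mathbb P_L(\omega_0=\emptyset)\to1$;*

*(ii) if $\kappa=1$, then $\inf_L\mathbb P_L(|\omega_0|=n)>0$ for every $n\ge0$.*

*Proof.* Write (4) as $Z_L/Z_L^*=\sum_nw_{n,L}z^n$, with $w_{0,L}=1$, and pick $z'\in(z,z_c)$. By Lemma 7, this series evaluated at $z'$ is bounded by some $M$ independent of $L$. Therefore

$$M^{-1}w_{n,L}z^n\le\mathbb P_L(|\omega_0|=n)\le w_{n,L}z^n\le M(z/z')^n.$$

If $\kappa>1$, Proposition 2(ii) implies that $w_{n,L}\to0$ for each $n\ge1$, and (i) follows by dominated convergence. If $\kappa=1$, Proposition 1(i) and $D\le(1+L)^n$ give $w_{n,L}\ge c^n/n!$, which proves (ii). ∎

### 4.2. Role of the saturation parameter

**Proposition 4.** *Assume **(P)**. The following bounds hold uniformly over bounded sets of $(\alpha,\gamma,\beta)$.*

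*(i) Let $N=1$. If $\kappa\ge1$, then $c(\kappa-1)\le z_c\le C(\kappa-1)$. If $\kappa=1$ and $z\le c$, then*

$$e^{-C/z}\le\underline\rho_0\le\overline\rho_0\le e^{-c/z}.$$

*(ii) Let $N\ge2$. If $\kappa\ge1$, then $z_c\ge c$. If $0\le\kappa<1$ and $z\le c$, then*

$$(cz)^{1/(1-\kappa)}\le\underline\rho_0\le\overline\rho_0\le(Cz)^{1/(1-\kappa)}.$$

*Proof.* By Proposition 1(iii), $Z_L/Z_L^*\le\Xi_L(\kappa,Cz)$.

(i) For $\kappa>1$, Lemma 5(a) with $s=L$ and $I\le\pi/(\kappa-1)$ gives $z_c\ge c(\kappa-1)$. Proposition 1(i) and Lemma 6(b) give $z_c\le A(\kappa-1)$ when $1\le\kappa\le1+1/A$. For larger $\kappa$ we use $z_c\le C$.

At $\kappa=1$ we have $I\le2\pi\log(1+s)$. Lemma 5(a) with $\log(1+s)=c/z$, together with Lemma 6(b), gives $e^{-C/z}\le\Delta(z)\le e^{-c/z}$ for small $z$.

(ii) If $\kappa\ge1$, Lemma 5(c) with $s=L$ gives $\log\Xi_L(\kappa,Cz)\le\log\Xi_L(1,Cz)\le2$ for $z\le c$. Hence $z_c\ge c$. If $0\le\kappa<1$, the same lemma with $(1+s)^{2-2\kappa}=c/z$ gives $\Delta(z)\le(Cz)^{1/(1-\kappa)}$, and (7) is the matching lower bound.

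In both cases, (2) transfers the bounds on $\Delta$ to the intensities. We take $t=1$ on the right. On the left we take a constant $t$ so large that our upper bound on $\Delta(ze^{-t})$ is at most half our lower bound on $\Delta(z)$. In (ii) this constant can be chosen independently of $\kappa$, because $1/(1-\kappa)\ge1$. ∎

Thus the critical activity is continuous at $\kappa=1$ when $N=1$, and jumps there when $N\ge2$. In the latter case, at a fixed small activity, the intensity vanishes faster than any power of $1-\kappa$ as $\kappa\uparrow1$. Exactly at $\kappa=1$, Proposition 3(ii) shows that an arbitrarily large window holds a random number of invaders of order one.

## 5. Some cases of interest

### 5.1. Exponential and step potentials

If none of $\varphi_{0,1},\dots,\varphi_{0,p}$ is a square bump, then $\kappa=0$. By Proposition 2 the invader is never excluded, however negative the coefficients are, and its intensity is $z^{1+o(1)}$. This covers the multivariate Geyer model considered by Flint et al. (2022).

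### 5.2. Two species

Consider one resident with no intra-species interactions, and a square bump of radius $R$ between the two species. Propositions 2 and 4 show that $z_c>0$ if and only if

$$-\alpha_{0,1}\,\pi R^2e^{\beta_1}\ge\frac1{\log2},$$

where the inequality is to be taken strict when $N=1$. The quantity $\pi R^2e^{\beta_1}$ is the mean number of residents within one interaction radius.

### 5.3. Barro Colorado Island

The analysis in Flint et al. (2022) involves about 45,000 trees on 50 hectares, and a square bump of radius 10 m. With these figures, (3) reads $\kappa\approx-19.6\,\bar\alpha$, where $\bar\alpha$ is the abundance-weighted mean of the $\alpha_{0,j}$. The threshold is thus reached at $\bar\alpha\approx-0.05$. This is only an order of magnitude, since it ignores the covariates and the finite size of the plot. It suggests that strong individual interactions are not needed to reach the threshold.

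## 6. Discussion

The tail of the short-range potential determines whether the saturated model is capable of competitive exclusion. It also changes the meaning of the intercept. For a rare species with $\kappa<1$, the log-intensity is asymptotic to $\beta_0/(1-\kappa)$ instead of $\beta_0$. For $\kappa>1$ and small $z$, enlarging the window makes the species disappear, which matters when a fitted model is simulated over a larger region.

By Lemma 1 and (2), our statements about $z_c$ and limiting intensities also hold in ordinary square windows. Propositions 1 and 3, and the probability bound in Proposition 2(ii), are proved for periodic windows only. We have not treated marks or covariates. We leave open the extension of Propositions 3 and 4 to interacting residents, and the question of whether the intensity is continuous at a positive $z_c$.

# Supplementary material

## A. Existence of the pressure

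For a closed set $A$, we write

$$g_A(x):=g(\operatorname{dist}(x,A)),\qquad m(A):=\int g_A,\qquad A^r:=\{x:\operatorname{dist}(x,A)\le r\},$$

with $g_\emptyset:=0$.

Consider a point process in a region $B$ whose unnormalised density is at most $e^{C|\omega|}$, and equals one at $\emptyset$. Its normalising constant is at least one, so Jensen's inequality gives

$$\mathbb E\,\omega(f)\le\log\mathbb Ee^{\omega(f)}\le C\int_Be^f.\tag{S1}$$

For a planar square $B$ of side $\ell$, define

$$Q_\ell^\pm:=\int\exp\Big[\sum_i\beta_i|\omega_i|+U(\omega)\pm\omega(g_{\partial B})\Big]\lambda(\mathrm d\omega),$$

where the integral is over configurations in $B$, with Euclidean distances. The next lemma follows the usual comparison with independent blocks (Ruelle, 1969).

**Lemma 1.** *The quantities $\ell^{-2}\log Z_\ell$ and $\ell^{-2}\log Q_\ell^\pm$ have a common finite limit as $\ell\to\infty$. The normalising constant of the model in a planar square gives the same limit. These statements also hold for the residents alone.*

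*Proof.* In this proof $C$ may depend on $z$. Let $\mathbb E^+$ be the expectation associated with $Q_\ell^+$. By Jensen's inequality and (S1), for any $K>0$,

$$0\le\log Q_\ell^+-\log Q_\ell^-\le2\,\mathbb E^+\omega(g_{\partial B})\le\frac CK\int_Be^{Kg_{\partial B}}.$$

The last integral is $\ell^2(1+o(1))$. Since $K$ is arbitrary, $\log Q_\ell^+-\log Q_\ell^-=o(\ell^2)$.

By (1), both $Z_\ell$ and its planar counterpart lie between $Q_\ell^-$ and $Q_\ell^+$. Packing squares into $W_L$ and leaving the remainder empty, (1) also gives $Z_L\ge(Q_\ell^-)^{\lfloor L/\ell\rfloor^2}$. Therefore

$$\liminf_{L\to\infty}L^{-2}\log Z_L\ge\limsup_{\ell\to\infty}\ell^{-2}\log Q_\ell^-=\limsup_{\ell\to\infty}\ell^{-2}\log Z_\ell.$$

The limit is finite because $0\le\log Z_L\le CL^2$. ∎

## B. Cost of inserting an invader

For $0\le s\le L$, define

$$H_k^s(\eta):=\frac1\pi\int_{W_L}\sum_{i=1}^k\big(1+d_i(x,\eta)\wedge s\big)^{-2}\,\mathrm dx.$$

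**Lemma 2.** *For $y\notin\eta$,*

$$\Big|H_k^s(\eta\cup\{y\})-H_k^s(\eta)-2\log\big(1+d_k(y,\eta)\wedge s\big)\Big|\le C.$$

*Consequently, $|H-2\log D|\le Cn$ whenever $|\eta|=n\ge1$.*

*Proof.* The function $d(x):=d_k(x,\eta)\wedge s$ is 1-Lipschitz. Writing $r=\|x-y\|$, the increment of $H_k^s$ equals

$$\frac1\pi\int_{W_L}\big[(1+r)^{-2}-(1+d(x))^{-2}\big]^+\,\mathrm dx.$$

Set $d_*:=d(y)\le L$, and note that

$$\frac1\pi\int_{|v|\le t}(1+|v|)^{-2}\,\mathrm dv=2\log(1+t)-\frac{2t}{1+t}.$$

On the disc $r<d_*/2$, which is embedded in the torus, we have $d(x)\ge d_*/2$. The subtracted term contributes at most one there, and this gives the lower bound.

The region $r\le d_*$ contributes at most $2\log(1+d_*)$. Outside of it, $d(x)\le r+d_*$, so the integrand is at most $2d_*(1+r)^{-3}$ and the contribution is at most $4$. This gives the upper bound.

For the last claim, take $k=N$ and $s=L$, insert the points one at a time, and use $0\le H_N^L-H\le N$ and $H_N^L(\emptyset)\le N$. ∎

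## C. Response of the residents

In this section we bound $\Lambda(f)=\log\mathbb E_L^*e^{\xi(f)}$ without any mixing assumption. The functional $\Lambda$ is non-decreasing, and $\Lambda(0)=0$. By Hölder's inequality, for any measure $\nu$ of total mass at most one,

$$\Lambda\Big(\int f_r\,\nu(\mathrm dr)\Big)\le\int\Lambda(f_r)\,\nu(\mathrm dr).\tag{S2}$$

**Lemma 3.** *For every closed $A\subset W_L$ and every $K\ge0$,*

$$\Lambda(2g_A)\le C\,m(A),\qquad\Lambda(K\mathbf 1_A)\le C_K|A|+C\,m(A),$$

*where $C$ does not depend on $K$.*

*Proof.* Let $\xi'$ be the part of $\xi$ outside $A$. By (1),

$$U(\xi)\le b\,\xi(\mathbf 1_A)+U(\xi')+\xi'(g_A).$$

We integrate out the points in $A$, and bound the remaining integral by the integral over all configurations in $W_L$. This gives

$$\Lambda(K\mathbf 1_A)\le C_K|A|+\Lambda(2g_A).\tag{S3}$$

It therefore suffices to prove the first claim. We have $g_A=\int_0^\infty\mathbf 1_{A^r}|g'(r)|\,\mathrm dr$, and

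$$\int_0^\infty|A^r|\,|g'(r)|\,\mathrm dr=m(A),\qquad\int_0^\infty m(A^r)\,|g'(r)|\,\mathrm dr\le8b\,m(A).\tag{S4}$$

To see the inequality, fix $x$ at distance $d$ from $A$ and split $\int g_{A^r}(x)|g'(r)|\,\mathrm dr$ at $r=d/2$. Each part is at most $b\,g(d/2)\le4b\,g(d)$.

Let $M$ be the supremum of $\Lambda(2g_A)/m(A)$ over non-empty closed sets. It is finite for each $L$, since $\Lambda(2g_A)\le\Lambda(2b)$ and $m(A)\ge c$. Take $K=32b$, and apply (S2) with $f_r=K\mathbf 1_{A^r}$ and $\nu(\mathrm dr)=2K^{-1}|g'(r)|\,\mathrm dr$. By (S3) and (S4),

$$\Lambda(2g_A)\le\frac2K\,(C_K+8bM)\,m(A).$$

Hence $M\le2C_K/K+M/2$, which bounds $M$ uniformly in $L$. ∎

**Lemma 4.** *Let $|\eta|=n\ge1$, and let $F$ satisfy (5). For every $q<\kappa$, we have $\Lambda(F)\le-qH+C_qn$.*

*Proof.* The idea is to write the slowly decaying field $-ah$ as an average of constant fields on its level sets. The effect of each constant field can then be read from the pressure.

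*Constant fields.* Set $\varepsilon:=(\kappa-q)/4$, and choose $\delta>0$ such that

$$P^*(\beta-\delta a)-P^*(\beta)\le(-\kappa+\varepsilon)\delta.$$

By Lemma 1 for the residents, there is $\ell_0\ge1$ such that for $\ell\ge\ell_0$,

$$\log Q_\ell^+(\beta-\delta a)-\log Q_\ell^-(\beta)\le(-\kappa+2\varepsilon)\delta\ell^2.$$

We shall increase $\ell_0$ below, independently of $L$ and $\eta$. For $L<\ell_0$ the lemma is immediate, since $\Lambda(F)$ and $H$ are bounded. Otherwise, tile $W_L$ by square blocks of side $\ell\in[\ell_0,2\ell_0]$.

Let $A$ be a union of $v$ blocks, and let $\Gamma$ be the union of their boundaries. Let $Y$ be the integral of $\exp[\sum_j\beta_j|\xi_j|+U(\xi)+\xi(g_\Gamma)]$ over configurations outside $A$. Using (1) to separate each block of $A$ from the rest of the window, we obtain

$$Z_L^*e^{\Lambda(-\delta a\mathbf 1_A)}\le Q_\ell^+(\beta-\delta a)^v\,Y,\qquad Z_L^*e^{\Lambda(2g_\Gamma)}\ge Q_\ell^-(\beta)^v\,Y.$$

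Taking the ratio and applying Lemma 3 gives

$$\Lambda(-\delta a\mathbf 1_A)\le(-\kappa+2\varepsilon)\delta|A|+C\,m(\Gamma).\tag{S5}$$

*Decomposition into level sets.* Below, $k$ ranges from $1$ to $N\wedge n$. Let $\bar d_k(x)$ be the value of $d_k$ at the centre of the block containing $x$, so that $|\bar d_k-d_k|\le\ell$. The set $A_{k,r}:=\{\bar d_k\le r\}$ is a union of blocks, and we denote the union of their boundaries by $\Gamma_{k,r}$. Define

$$\bar h:=\frac1\pi\sum_k(1+\bar d_k\vee\ell)^{-2}=\frac2\pi\sum_k\int_\ell^\infty\mathbf 1_{A_{k,r}}\frac{\mathrm dr}{(1+r)^3}.$$

Since $|\bar d_k\vee\ell-d_k|\le2\ell$, by (5) there is a constant $B$, depending on $\ell_0$, such that

$$|h-\bar h|\le B(1+d_1)^{-3},\qquad F_j\le-a_j\bar h+B(1+d_1)^{-3}.$$

We also have $(1+d_1)^{-3}=3\int_0^\infty\mathbf 1_{\eta^r}(1+r)^{-4}\,\mathrm dr$. Provided that $N/(\delta\ell_0^2)\le1/2$ and $K\ge2B$, inequality (S2) gives $\Lambda(F)\le T_1+T_2$, where

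$$T_1:=\frac2{\pi\delta}\sum_k\int_\ell^\infty\Lambda(-\delta a\mathbf 1_{A_{k,r}})\frac{\mathrm dr}{(1+r)^3},\qquad T_2:=\frac{3B}K\int_0^\infty\Lambda(K\mathbf 1_{\eta^r})\frac{\mathrm dr}{(1+r)^4}.$$

*Bound on $T_1$.* Let $G$ be the union of all block boundaries. For $r\ge\ell$, we have $\Gamma_{k,r}\subset G\cap\eta^{2r}$. Thus $g_{\Gamma_{k,r}}\le g_G$ everywhere, and $g_{\Gamma_{k,r}}(x)\le4g_\eta(x)$ when $r\le d_1(x)/4$. It follows that

$$\int_\ell^\infty g_{\Gamma_{k,r}}(x)\frac{\mathrm dr}{(1+r)^3}\le\frac{2g_\eta(x)}{\ell^2}+\frac{C\,g_G(x)}{(\ell+d_1(x))^2}.$$

On each block, the average of $g_G$ is at most $4b/\ell$, and $\ell+d_1$ varies by a factor of at most three. Since $\int(1+d_1)^{-2}\le\pi H$, the right-hand side has integral at most $CH/\ell$. By (S5),

$$T_1\le(-\kappa+2\varepsilon)\int\bar h+\frac{CH}{\delta\ell}.$$

Here $C$ does not depend on $\ell$, and $|\int\bar h-H|\le CBn$. For $\ell_0$ large enough, we conclude that $T_1\le(-\kappa+3\varepsilon)H+C_qn$.

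*Bound on $T_2$.* We have $|\eta^r|\le\pi r^2n$ and $m(\eta)\le\pi bH$. Lemma 3 and (S4) give

$$T_2\le\frac{CB}K\,(C_Kn+H),$$

with $C$ independent of $K$. We choose $K$ last, so that $CB/K\le\varepsilon$. Adding the bounds on $T_1$ and $T_2$ proves the lemma. ∎

## D. Summation over the invader's configurations

**Lemma 5.** *Let $0<s\le L$ and $I:=\int_{|v|\le s}(1+|v|)^{-2q}\,\mathrm dv$.*

*(a) If $q\ge0$ and $zI\le1/2$, then $\log\Xi_L(q,z)\le2zL^2(1+s)^{-2q}$.*

*(b) If $q<0$, then $\log\Xi_L(q,z)\le C_qL^2\big[(1+s)^{-2}+z(1+s)^{-2q}\big]$.*

*(c) If $N\ge2$, $0\le q\le1$ and $z(1+s)^{2-2q}\le c$, then $\log\Xi_L(q,z)\le1+L^2(1+s)^{-2}$.*

*Proof.* (a) Set $V:=L^2(1+s)^{-2q}$. Since $d_N\ge d_1$, the integral over $y_i$ of the $i$-th factor of $D^{-2q}$ is at most $V+(i-1)I$. Integrating from $y_n$ down to $y_1$ gives

$$\Xi_L(q,z)\le\sum_{n\ge0}\frac{z^n}{n!}\prod_{i=0}^{n-1}(V+iI)=(1-zI)^{-V/I}\le e^{2zV}.$$

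(b) Separating distances below and above $s$ gives $H\le2n\log(1+s)+NL^2(1+s)^{-2}$. By Lemma 2, $D^{-2q}\le e^{|q|(H+Cn)}$. It remains to sum the exponential series.

(c) Write $r_k(y):=1+d_k(y,\eta)\wedge s$, and define

$$S(\eta):=|\eta|+\frac1{2\pi}\int r_N^{-2}=|\eta|+\frac12\big(H_N^s(\eta)-H_{N-1}^s(\eta)\big).$$

Since $N\ge2$, Lemma 2 applies to both $H_N^s$ and $H_{N-1}^s$, and $r_{N-1}\ge r_1$. Hence

$$S(\eta\cup\{y\})-S(\eta)\le\log\frac{r_N(y)}{r_1(y)}+C.\tag{S6}$$

We claim that

$$\int_{W_L}\frac{\mathrm dy}{r_N(y)r_1(y)}\le4\pi S(\eta).\tag{S7}$$

Where $r_N\le2r_1$, the integrand is at most $2r_N^{-2}$. Elsewhere, there is $x\in\eta$ with $r_1(y)=1+\|y-x\|<r_N(y)/2$. As $r_N$ is 1-Lipschitz, this implies $\|y-x\|\le r_N(x)\le\frac32r_N(y)$. The locations $y$ associated with a given $x$ thus contribute at most

$$\frac3{2r_N(x)}\int_{|v|\le r_N(x)}\frac{\mathrm dv}{|v|}=3\pi,$$

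and (S7) follows.

Fix $n\ge1$. By (S6), (S7) and the inequality $S\le ne^{S/n}$, for every $\theta\in[0,1]$ and every $\eta$,

$$\int r_N(y)^{-2}e^{\theta S(\eta\cup\{y\})}\,\mathrm dy\le CS(\eta)e^{\theta S(\eta)}\le Cn\,e^{(\theta+1/n)S(\eta)}.$$

We iterate this bound, losing $1/n$ in the exponent at each step, as in proofs of the Cauchy–Kovalevskaya theorem. Each factor of $D^{-2q}$ is at most $(1+s)^{2-2q}r_N^{-2}$, with $r_N$ computed from the preceding points. Integrating out $y_n,\dots,y_1$ with $\theta=0,1/n,\dots,(n-1)/n$ gives

$$\int_{W_L^n}D^{-2q}\le\big(Cn(1+s)^{2-2q}\big)^ne^{S(\emptyset)}.$$

Since $n^n\le e^nn!$, we obtain $\Xi_L(q,z)\le2e^{S(\emptyset)}$ when $c$ is small enough. Finally, $S(\emptyset)\le L^2(1+s)^{-2}$. ∎

**Lemma 6.** *Let $z\le1$, and assume that $J_L\ge C_0^{-n}D^{-2q}$ for all large $L$.*

*(a) If $q<1$, then $\Delta(z)\ge(cz)^{1/(1-q)}$, where $c$ depends only on $C_0$, $N$ and a bound on $|q|$.*

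*(b) If $N=1$, there is $A\ge1$, depending only on $C_0$, such that $\Delta(z)\ge e^{-2A/z}$ whenever $1\le q\le1+z/A$.*

*Proof.* In both parts we let $L\to\infty$ along multiples of some $s\ge1$, and tile $W_L$ by squares of side $s$. We list the squares so that consecutive ones are adjacent. The *core* of a square is the concentric square of side $s/2$.

(a) Restrict (4) to configurations with one point in each core and no other points. Apart from the first $N$, all the factors of $D$ lie between $s/2$ and $Cs$. Hence

$$\Delta(z)\ge s^{-2}\log(c'zs^{2-2q})$$

for some $c'\le1$. We choose $s$ so that the logarithm equals one.

(b) Set $\tau:=A/z$, $s:=e^\tau$ and $n:=1+\lceil1/z\rceil$. In each square we place $n$ points as follows. The point $y_1$ lies in the core. For $i\ge2$, we choose a parent $\sigma(i)<i$ and set $y_i=y_{\sigma(i)}+v_i$, where $|v_i|=e^{t_i}$ and

$$0\le t_i\le t_{i-1}-2,\qquad t_1:=\tau.$$

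As $\sum_i|v_i|<s/4$, all the points remain in the square.

By induction, $\{y_i,y_{\sigma(i)}\}$ is the unique closest pair among $y_1,\dots,y_i$. Indeed, every other earlier point is at distance at least $|v_{i-1}|-|v_i|>|v_i|$ from $y_i$. The last point of a given set can therefore be chosen in at most two ways, and it determines its parent. Each set thus arises from at most $2^{n-1}$ such constructions.

The factor of $D$ associated with $y_i$ is at most $2|v_i|$ for $i\ge2$. For $i=1$ it is at most $4s$, except in the first square, which does not affect $\Delta$. Since $q-1\le1$ and $(q-1)\tau\le1$, we have $r^{-2q}\ge cr^{-2}$ for $1\le r\le4s$, with $c$ independent of $A$.

After integration over the angle, $\mathrm dv_i/|v_i|^2$ becomes $2\pi\,\mathrm dt_i$. There are $(n-1)!$ choices of parents, and the admissible $(t_2,\dots,t_n)$ have volume $(\tau-2(n-1))^{n-1}/(n-1)!$. Since $n-1\le2/z$, each square contributes to (4) a factor of at least

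$$(cz)^n\big(\tau-2(n-1)\big)^{n-1}\ge cz\,\big(c(A-4)\big)^{n-1}.$$

We have $X^{n-1}\ge(n-1)X$ for $X\ge2$, and $z(n-1)\ge1$. For large $A$, the factor is therefore at least $c^2(A-4)\ge e$. Hence $\Delta(z)\ge s^{-2}$. ∎

## E. Sharpness lemma

The proof below rests on a differential inequality, in the spirit of the sharpness arguments for percolation (Aizenman and Barsky, 1987).

**Lemma 7.** *Assume **(P)**. If $z<z_c$, then $\sup_LZ_L/Z_L^*<\infty$.*

*Proof.* Fix $L$ and set $\Phi(\beta_0):=\log(Z_L/Z_L^*)$, so that $\Phi'=\mathbb E_L|\omega_0|$. For $z\le z_c\le C$, we have $\Delta(z)=0$, $\Phi\le CL^2$ and, by (S1), $\mathbb E_L|\omega|\le CL^2$. We first show that for these activities,

$$\Phi\le C_1(\theta\Phi'+\theta^{-2}),\qquad 1/L\le\theta\le1/4.\tag{S8}$$

Take $M^2$ independent samples $\omega^{(l)}$ from $\mathbb P_L$, with $M\ge2$. Cut each torus open into a square $B$, and lay the squares side by side to form a configuration $\Omega$ in $W_{ML}$. Set $X:=U(\Omega)-\sum_lU(\omega^{(l)})$. Then $Z_{ML}=Z_L^{M^2}\,\mathbb Ee^X$, and under **(P)** we have $Z_{ML}^*=(Z_L^*)^{M^2}$. Jensen's inequality and $\Delta(z)=0$ imply

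$$\Phi\le\limsup_{M\to\infty}M^{-2}\,\mathbb E|X|.$$

Let $s:=\theta L$, and set all the potentials to zero beyond distance $s$ in the definition of $X$. The expected error per sample is at most $2g(s)\mathbb E_L|\omega|\le C\theta^{-2}$. We compare both truncated terms of $X$ with the sum of the truncated interactions computed inside the planar squares. There are three kinds of differences.

*Contributions of invaders.* In each comparison, the contribution of an invader at $y$ changes by at most $g_{\partial B}(y)$. The invaders have constant intensity $\Phi'/L^2$, so the expected total per sample is at most $C\Phi'/L\le C\theta\Phi'$.

*Contributions of residents in $\Omega$.* Under **(P)**, a resident at $x$ feels invaders only. Its contribution changes by at most the sum of $g(\|x-y\|)$ over invaders $y$ of other samples within distance $s$. The samples are independent and have constant intensities. The expected total per sample is thus at most

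$$C\,\frac{\Phi'}{L^2}\int_{|v|\le s}2L|v|\,g(|v|)\,\mathrm dv\le C\theta\Phi'.$$

*Contributions of residents in $\omega^{(l)}$.* For each resident $x$ and each of its two truncated potentials, select at most $N$ invaders within distance $s$ which realise $u_f(x,\eta)$. Cutting the torus deletes the pairs whose connecting segment crosses the cut. The contribution of $x$ therefore changes by at most the sum of $g(\|x-y\|)$ over the selected pairs that are deleted.

A uniform random translation preserves $\mathbb P_L$, and makes a given pair cross the cut with probability at most $2\|x-y\|/L$. The expected total is consequently at most

$$\frac CL\,\mathbb E_L\,\xi(f_\eta),\qquad f_\eta:=(1+d_1)^{-1}\mathbf 1_{\{d_1\le s\}}.$$

Given $\eta$, the law of $\xi$ has density at most $e^{2b|\eta|}$ with respect to independent Poisson point processes with intensities $e^{\beta_j+F_j}\le C$. By Jensen's inequality,

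$$\mathbb E_L[\xi(f_\eta)\mid\eta]\le2b|\eta|+C\int(e^{f_\eta}-1)\le Cs|\eta|.$$

This third kind of difference is thus also at most $C\theta\Phi'$, and (S8) is proved.

Increase $C_1$ so that $\Phi\le2C_1L^2$ for $z\le z_c$. Whenever $\Phi\ge32C_1$, the choice $\theta=(2C_1/\Phi)^{1/2}$ is admissible in (S8), and gives

$$\Phi'\ge\Big(\frac\Phi{2C_1}\Big)^{3/2}.$$

Since $\Phi$ is increasing, if $\Phi(\log z)\ge32C_1$ then this inequality holds on all of $[\log z,\log z_c]$. Integrating it yields $\Phi(\log z)^{-1/2}\ge c\log(z_c/z)$. In all cases,

$$\log\frac{Z_L}{Z_L^*}\le32C_1+\frac C{\log^2(z_c/z)},$$

and the right-hand side does not depend on $L$. ∎
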